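\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\os}{\vartheta^{\circ}_n}
\newcommand{\mle}{\widehat{\vartheta}_n}

\title{One-step corrected stochastic gradient descent\\ for singular statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-step correction of the projected stochastic gradient descent is proposed which reads the sample once and needs neither an invertible Fisher information nor a convergence rate for the descent. At every singularity of finite order, interior or on the boundary, it stores a fixed number of averages and is asymptotically equivalent to the maximum likelihood estimator. For real-analytic models satisfying a moment condition, the equivalence holds uniformly in the parameter, without identifiability and without convergence of the descent, as soon as the number of averages diverges, however slowly.
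\end{abstract}

\section{Introduction}

The stochastic gradient descent \cite{RM51,KY03} on a log-likelihood is cheap but statistically inefficient. Efficiency is classically restored by averaging the iterates \cite{R88,PJ92} or by adapting the gain \cite{F78}; see \cite{FGKS15,GPS26} for more recent single-pass methods. Brouste and Esstafa \cite{BE23} obtain it by applying Le Cam's one-step procedure \cite{LeCam} to the last iterate. Slower initial guesses can be handled with several scoring steps \cite{KM16}.

These results concern regular problems, where the information matrix is invertible at an interior true value. Many usual models are not regular. The information of the skew-normal family degenerates at the normal law. Mixtures, factor models and neural networks lose identifiability when they have more components than needed. The maximum likelihood estimator (MLE) then has non-standard rates and limit laws \cite{RCBR00,LS03,W09}, and its behavior is not uniform near the singular points.

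Less is known about computing such an estimator. In the singular examples of \cite{H20}, the statistical rate is reached after a polynomial number of gradient steps or a logarithmic number of Newton steps, each of which reads the whole sample. For Gaussian mixtures, finitely many moments give the optimal rates \cite{WY20}, but not the MLE itself. The log-likelihood can also be stored as a polynomial in the parameter \cite{HAB17}. The error is then additive, so it has to decrease as a power of the sample size.

In this paper, we extend the theorem of \cite{BE23} to singular models. The scoring step is replaced by a least-squares fit of a few averaged derivatives of the log-likelihood to their expectations. We show that the result is asymptotically equivalent to the MLE for any consistent initial guess, provided that the order of the derivatives reaches the order of the singularity. For real-analytic models, we also remove the consistency and identifiability assumptions and obtain uniformity in the parameter. To our knowledge, no one-step or single-pass procedure was known to have these properties. The proofs approximate the log-likelihood ratio of two parameters with an error which is small \emph{relative to their Hellinger distance}.

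Several ingredients come from earlier work. The fit is a generalized method of moments \cite{H82}. In regular models, the matching of scores to their expectations is due to \cite{GT96}, and the efficiency of moments which span the score is studied in \cite{CF14}. The factorization of a log-likelihood ratio by resolution of singularities is Watanabe's \cite{W09}, who considers a fixed true law and analyticity with values in a Lebesgue space. We carry it out for pairs of parameters and assume analyticity only for each value of the observation. Noetherianity is used in \cite{BS10} to identify polynomial families by finitely many moments, and envelopes for Hellinger-normalized likelihood ratios of mixtures appear in \cite{GvH14}.

Section~\ref{sec:notations} sets the notations and recalls the regular case. The correction and the two main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:examples} gives examples and shows which conditions cannot be removed. Proofs are gathered in the appendices.

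\section{Notations}\label{sec:notations}

The observations $X_1,\ldots,X_n$ are i.i.d.\ with law $P_\vartheta$. Each $P_v$ has a positive density $f_v=f(\cdot,v)$ with respect to a $\sigma$-finite measure $\mu$, and $\Es_v$ is the corresponding expectation. The parameter ranges over a compact box $K\subset\R^p$ with non-empty interior, and the true value $\vartheta$ is any point of $K$. We write
$$\ell_n(v)=\sum_{i=1}^n\log f(X_i,v),\qquad
\mc{I}(v)=\Es_v\left[\nabla\log f(X_1,v)\,\nabla\log f(X_1,v)^\top\right].$$
Derivatives are taken in the parameter and $\|\cdot\|$ is the Euclidean norm. For a smooth function $\phi$ on $K$, we set $\|\phi\|_s=\max_{1\le|\alpha|\le s}\sup_K|\partial^\alpha\phi|$. The projected stochastic gradient descent (SGD) is
\begin{equation}\label{eq:SGD}
\vartheta_i=\Pi_K\left[\vartheta_{i-1}+\gamma_i\nabla\log f(X_i,\vartheta_{i-1})\right],\quad i\ge1,
\end{equation}
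where $\Pi_K$ is the projection on $K$.

\subsection{Fisher scoring}

The estimator of \cite{BE23} uses a second pass over the sample:
\begin{equation}\label{eq:FS}
\vartheta_n^*=\vartheta_n+\mc{I}(\vartheta_n)^{-1}\frac1n\nabla\ell_n(\vartheta_n).
\end{equation}
Theorem~1 there states that $\sqrt n(\vartheta_n^*-\vartheta)\Longrightarrow\mc{N}(0,\mc{I}(\vartheta)^{-1})$ for $\gamma_i=i^{-r}$, $1/2<r<1$. Apart from moment conditions, it assumes that $\vartheta$ is interior and is the almost sure limit of the SGD (A.1), that the mean score has a Hurwitz Jacobian at $\vartheta$ (A.4), and that $\mc{I}$ is Lipschitz (A.5). The proof uses the rate $n^{-r/2}$ of the SGD and a Lipschitz bound on the Hessian of $\ell_n/n$.

\subsection{Singular models}

When $\mc{I}(\vartheta)$ is singular, different coordinates may be estimated at different rates, or may not be identified at all. Errors are then measured with the Hellinger distance
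$$H(v,v')=\Big(\int\big(\sqrt{f_v}-\sqrt{f_{v'}}\big)^2d\mu\Big)^{1/2},$$
in which the MLE converges at rate $\sqrt n$ for all the models below. As there is no efficient variance to aim at, our goal is to reproduce the MLE up to $o_P(n^{-1/2})$ in this distance. At a regular point this is the same as asymptotic efficiency.

\section{One-step correction}\label{sec:main}

Let $n_0\to\infty$ with $n_0=o(n)$, and put $N=n-n_0$. The initial guess is the iterate $u=\vartheta_{n_0}$ of \eqref{eq:SGD}, with any step sequence. Any other $K$-valued function of $X_1,\ldots,X_{n_0}$ could be used.

Choose integers $q\ge1$ and $b\ge0$. Let $\mc{G}_b$ be the regular grid of $(b+1)^p$ points of $K$ if $b\geq1$, and let $\mc{G}_0=\emptyset$. Define
$$\tau\phi=\Big(\big(\partial^\alpha\phi(u)\big)_{1\le|\alpha|\le q},\ \big(\phi(w)-\phi(u)\big)_{w\in\mc{G}_b}\Big)\in\R^d,$$
and set $T(x)=\tau\log f(x,\cdot)$ and $m(v)=\int Tf_v\,d\mu$. The last $N$ observations are used only to accumulate the empirical mean $\overline T$ and the empirical covariance matrix $\widehat\Sigma$ of the vectors $T(X_i)$. With $\lambda_n=\exp(-\sqrt{\log n})$, let
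$$Q_n(v)=N\big(\overline T-m(v)\big)^\top\big(\widehat\Sigma+\lambda_nI_d\big)^{-1}\big(\overline T-m(v)\big),$$
and let $Q_n(v)=\infty$ if $T$ is not $P_v$-integrable. The corrected estimator is
\begin{equation}\label{eq:OS}
\os\in\arg\min_{v\in K}\big\{Q_n(v)+\kappa_n\|v-u\|\big\},\qquad
\kappa_n=\begin{cases}\log n&\text{if }b=0,\\0&\text{if }b\ge1.\end{cases}
\end{equation}
Any measurable minimizer up to a tolerance tending to zero is allowed. The penalty only serves to select a solution near $u$ when there is no grid.

Each observation is read once and $O(d^2)$ numbers are stored. For $q=1$ and $b=0$, $T$ is the score, and in a regular model $m(u)=0$ and $\nabla m(u)=\mc{I}(u)$. Formula \eqref{eq:FS} is thus what one obtains by linearizing the equation $m(v)=\overline T$.

Let $K_0\subset K$ be compact and let $\mle$ maximize $\ell_n$ on $K_0$. We say that the correction is \emph{equivalent to maximum likelihood on $K_0$} if
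\begin{enumerate}
\item[E.1] $\sqrt n\,H(\os,\vartheta)=O_P(1)$ and $\sqrt n\,H(\os,\mle)=o_P(1)$;
\item[E.2] $\ell_n(\mle)-\ell_n(\os)=o_P(1)$;
\item[E.3] for every $M$, uniformly on $\mc{V}_n(M)=\{v\in K_0:\sqrt nH(v,\vartheta)\le M\}$,
$$\ell_n(v)-\ell_n(\vartheta)=-\tfrac12\big(Q_n(v)-Q_n(\vartheta)\big)+o_P(1).$$
\end{enumerate}

Our first result is local. We suppose that there are a neighborhood $V$ of $\vartheta$ in $K$, constants $\eta\in(0,1]$ and $c>0$, and a function $F$ such that
\begin{enumerate}
\item[B.1] $\sup_{v\in V}\Es_vF^{2+\eta}<\infty$ and, for $1\le|\alpha|\le q$ and $v,v'\in V$,
$$|\partial^\alpha\log f(x,v)|\le F(x),\quad
|\partial^\alpha\log f(x,v)-\partial^\alpha\log f(x,v')|\le F(x)\|v-v'\|^\eta;$$
\item[B.2] $H(v,\vartheta)\ge c\|v-\vartheta\|^q$ for $v\in V$.
\end{enumerate}
By Fatou's lemma, B.2 holds with $q=1$ when $\mc{I}(\vartheta)$ is invertible. For larger $q$, the rank of $\mc{I}(\vartheta)$ is arbitrary.

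\begin{theorem}\label{thm:local}
Suppose that B.1 and B.2 hold and that $\vartheta_{n_0}\to\vartheta$ in probability. Then the correction \eqref{eq:OS} with $b=0$ is equivalent to maximum likelihood on a neighborhood $K_0$ of $\vartheta$ in $K$, and $\|\os-\vartheta\|=O_P(n^{-1/(2q)})$. If moreover $\vartheta$ is interior and $\mc{I}(\vartheta)$ is invertible, then
$$\sqrt n\,(\os-\vartheta)\Longrightarrow\mc{N}\big(0,\mc{I}(\vartheta)^{-1}\big).$$
\end{theorem}

\begin{proof}See Appendices~\ref{app:general} and~\ref{app:local}.\end{proof}

\begin{remark}
The maximizer on $K_0$ is eventually the global MLE whenever the latter is consistent. For $q=1$, Theorem~\ref{thm:local} gives the conclusion of \cite{BE23} in one pass, with no second derivative, no A.5, and no condition on the steps beyond consistency. In exchange, B.1 asks for an envelope with slightly more than two moments, and the step is no longer in closed form.
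\end{remark}

Theorem~\ref{thm:local} still requires a locally identifiable parameter and a consistent descent. Both requirements can be removed under the following assumption.
\begin{enumerate}
\item[B.3] For every $x$, the function $\log f(x,\cdot)$ is real-analytic on a neighborhood of $K$, which may depend on $x$. For some $\eta\in(0,1]$ and every $s$,
$$\sup_{v\in K}\Es_v\|\log f(X_1,\cdot)\|_s^{2+\eta}<\infty.$$
\end{enumerate}
In the next two statements, $\vartheta\in K$ may vary arbitrarily with $n$. In other words, the conclusions are uniform in $\vartheta$. This matters in singular models, where pointwise and minimax rates can differ \cite{HK18}.

\begin{theorem}\label{thm:global}
Suppose that B.3 holds and fix $q\ge1$. There are an integer $q_0$, depending only on the model, and an integer $b_0\geq1$, depending only on the model and on $q$, with the following properties.
\begin{enumerate}
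\item[(a)] If $b\ge b_0$ is fixed, then $\sqrt nH(\os,\vartheta)=O_P(1)$, whatever the initial guess.
\item[(b)] If $b\ge b_0$ is fixed, $q\ge q_0$, the map $v\mapsto P_v$ is injective and $\vartheta_{n_0}-\vartheta\to0$ in probability, then the correction is equivalent to maximum likelihood on $K$.
\item[(c)] If $b=b_n\to\infty$ with $b_n\le\log n$, then the correction is equivalent to maximum likelihood on $K$, whatever the initial guess and with no identifiability assumption.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendices~\ref{app:general} and~\ref{app:global}.\end{proof}

\begin{corollary}\label{cor:fixed}
Every identifiable model satisfying B.3 has a single-pass estimator which stores a number of averages independent of $n$ and is equivalent to maximum likelihood on $K$.
\end{corollary}

\begin{proof}
Apply the whole procedure to the first $\lfloor\sqrt n\rfloor$ observations. By (a), injectivity and compactness, the result is uniformly consistent. Use it as the initial guess in (b).
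\end{proof}

\begin{remark}
The minimization in \eqref{eq:OS} does not involve the sample any more, but it is not convex and it requires the integrals $m(v)$. Suppose that $d$ is fixed and that $m$ has bounded derivatives up to an order $s>p$. Piecewise polynomial interpolation on $O(n^{p/s})$ cells then reproduces $m$ within $O(1/n)$, which changes $\sqrt{Q_n}$ by $o(n^{-1/4})$. This leaves $o(n)$ evaluations of $m$ and $o(n)$ semialgebraic problems of fixed size. The constants may grow quickly with $p$, and our proof gives no explicit value for $q_0$ and $b_0$.
\end{remark}

\section{Examples}\label{sec:examples}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The skew-normal density is $2v_2^{-1}\varphi(z)\Phi(v_3z)$ with $z=(x-v_1)/v_2$ and $v_2>0$. Its information is singular when $v_3=0$. The derivatives of $\log\Phi$ have polynomial growth, so B.1 and B.3 hold. By the Cauchy--Schwarz inequality, the differences of the first three cumulants are $O(H)$. Near $v_3=0$, the mean is $v_1+O(|v_3|)$, the variance is $v_2^2+O(v_3^2)$, and the third cumulant is of exact order $v_3^3$. Hence B.2 holds with $q=3$, and Theorem~\ref{thm:local} applies with three derivatives at every point. Corollary~\ref{cor:fixed} applies as well.

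For Gaussian location mixtures with bounded means, the weights being parametrized by stick-breaking and allowed to vanish, each derivative of $\log f$ is bounded by $Ce^{C|x|}$. For Gaussian location-scale mixtures with weights and variances bounded below, and for Gaussian factor models with noise variances bounded below, each derivative is bounded by a polynomial in $x$. These models satisfy B.3, so Theorem~\ref{thm:global}(c) applies to them whatever the true number of components.

The next proposition shows that iterating \eqref{eq:FS} a bounded number of times would not give Theorem~\ref{thm:local}. It also shows that the order $q$ cannot be taken below the exponent in B.2, and that $b$ cannot stay bounded in Theorem~\ref{thm:global}(c).

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Let $P_v=\mc{N}(v^2,1)$, $K=[-1,1]$ and $\vartheta=0$, so that B.1 and B.2 hold with $q=2$. Let $\vartheta_0\neq0$ and $\gamma_i=i^{-r}$ with $1/2<r<1$. Then $\vartheta_n^2\sim(1-r)n^{r-1}/4$ almost surely. If $v_n$ is obtained from $\vartheta_n$ by at most $\frac{2r-1}{6}\log n$ scoring steps, then $\sqrt nH(v_n,\vartheta)\to\infty$ in probability.
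\item[(ii)] Let $P_v=\mc{N}(v^k,1)$, $K=[-1,1]$ and $\vartheta_0=\vartheta=0$. If $b=0$ and $q<k$, then E.3 fails.
\item[(iii)] Let $f(x,v)=(1-v_1)\varphi(x)+v_1\varphi(x-v_2)$, $K=[0,\frac12]\times[-1,1]$ and $\vartheta=(0,0)$. For all fixed $q$ and $b$ and every initial guess, E.3 fails on $K$.
\end{enumerate}
\end{prop}

\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\section{Conclusion}

The one-step correction of the stochastic gradient descent extends to singular models once the scoring formula is replaced by a fit of averaged derivatives. A fixed number of averages is enough at singularities of finite order. A slowly diverging number is enough for all models satisfying B.3.

The results are asymptotic and concern well-specified models of fixed dimension. Explicit bounds on $q_0$ and $b_0$, and the behavior of the procedure on samples of moderate size, remain to be studied.

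\appendix

\section{One-step procedure}\label{app:general}

We write $\Es=\Es_\vartheta$, $H(v)=H(v,\vartheta)$ and $L_v=\log(f_v/f_\vartheta)$. Let $\G g=N^{-1/2}\sum_{i>n_0}(g(X_i)-\Es g)$, and let $\G'$ be the same process for the first $n_0$ observations. Constants $C$ do not depend on $n$, $u$ or $v$, nor on $\vartheta$ when it varies with $n$. Inequalities between functions of $x$ hold outside a null set. A sequence is called \emph{polylogarithmic} if it is bounded by a power of $\log n$, as $d$ always is.

The estimates below which involve $u$ depend on the data only through $u$ and the last $N$ observations, and these are independent. It is therefore enough to prove them for every deterministic sequence $u$, with $u-\vartheta\to0$ in the cases where consistency is assumed.

In both theorems we shall have a compact set $K_0\ni\vartheta$, a function $F\ge1$ and a constant $C_0$ such that
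\begin{equation}\label{eq:env}
\sup_{v\in K_0}\Es_vF^{2+\eta}\le C_0^2,\qquad \max_{j\le d}|T_j|\le CF.
\end{equation}
We use the following consequence of the bracketing maximal inequality \cite[Example 19.7 and Corollary 19.35]{vdV98}. If $t$ ranges over a bounded subset of a Euclidean space, $|g_t|\le CF$ and $|g_t-g_{t'}|\le CF\|t-t'\|^\eta$, then for all $\delta_n\to0$,
\begin{equation}\label{eq:EP}
\sup_t|\G g_t|=O_P(1),\qquad\sup_{\|t-t'\|\le\delta_n}|\G(g_t-g_{t'})|=o_P(1).
\end{equation}
The same holds for $\G'$.

Let $\Sigma$ be the covariance matrix of $T$ under $P_\vartheta$. Put $W=(\Sigma+\lambda_nI_d)^{-1}$, $\widehat W=(\widehat\Sigma+\lambda_nI_d)^{-1}$ and $\|y\|_W^2=y^\top Wy$. With $Z=\G T$ and $D(v)=m(v)-m(\vartheta)$, we have
$$Q_n(v)=\|Z-\sqrt ND(v)\|^2_{\widehat W}.$$
By \eqref{eq:env} and the von Bahr--Esseen inequality \cite{vBE65} with exponent $1+\eta/2$, each entry of $\widehat\Sigma-\Sigma$ is $O(n^{-\eta/3})$ in $L^1$. Since $d^2/\lambda_n=n^{o(1)}$, it follows that, uniformly in $y$ and $y'$,
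\begin{equation}\label{eq:W}
|y^\top(\widehat W-W)y'|\le o_P(n^{-\eta/4})\|y\|_W\|y'\|_W.
\end{equation}
Also $\Es\|Z\|_W^2=\mathrm{tr}(W\Sigma)\le d$, so that $Q_n(\vartheta)=O_P(d)$.

Let $K_n=\{v\in K_0:H(v)\le n^{-1/4}\}$. Both theorems will follow from the conditions below.
\begin{enumerate}
\item[P.1] Uniformly on $K_0$, $|L_v|\le CH(v)F$ and $|\G L_v|+|\G'L_v|\le O_P(1)H(v)$.
\item[P.2] For $v\in K_0$, $L_v=c_v^\top T+R_v$, where $c_v$ is deterministic, $\|c_v\|\le A_nH(v)$ with $A_n$ polylogarithmic, and $|R_v|\le H(v)F/C_0$.
\item[P.3] $P_\vartheta(\os\in K_0)\to1$ and $\kappa_n\sup_{v\in K_n}\|v-\vartheta\|\to0$.
\item[P.4] Uniformly on $K_n$, $|R_v|\le o(d^{-1/2})H(v)F$ and $|\G R_v|\le o_P(1)H(v)$.
\item[P.5] For every $M$, there are a compact subset $S$ of a Euclidean space and functions $(g_t)_{t\in S}$, not depending on $n$, with $|g_t|\le CF$ and $|g_t-g_{t'}|\le CF\|t-t'\|$. There are deterministic maps $t_n:\mc{V}_n(M)\to S$, not depending on $u$, such that $\rho_v=\sqrt NL_v-g_{t_n(v)}$ satisfies $|\rho_v|\le o(1)F$ and $\G\rho_v=o_P(1)$ uniformly on $\mc{V}_n(M)$.
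\end{enumerate}

\begin{lemma}\label{lem:general}
Under \eqref{eq:env} and P.1--P.3, $\sqrt nH(\os)=O_P\big(A_n\sqrt{d(d+\kappa_n)}\big)$. If P.4 and P.5 also hold, then so do E.1--E.3.
\end{lemma}

The proof is divided into five steps.

\paragraph{Consistency:}
We have $\int L_v(f_v-f_\vartheta)d\mu\ge4H(v)^2$, because $(y-y')\log(y/y')\ge4(\sqrt y-\sqrt{y'})^2$ for $y,y'>0$. By the Cauchy--Schwarz inequality, $\int F|f_v-f_\vartheta|d\mu\le2C_0H(v)$. Hence P.2 gives $c_v^\top D(v)\ge2H(v)^2$. Since $\mathrm{tr}\,\Sigma\le Cd$, we get
$$2H(v)\le A_n\|D(v)\|\le CA_n\sqrt d\,\|D(v)\|_W,\qquad v\in K_0.$$
By definition, $Q_n(\os)\le Q_n(\vartheta)+C\kappa_n+o(1)$. The triangle inequality and \eqref{eq:W} give $\sqrt N\|D(\os)\|_W=O_P(\sqrt{d+\kappa_n})$, and the first claim follows. In particular, $\os\in K_n$ with probability tending to one.

\paragraph{Expansion of the likelihood:}
For all real $z$,
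\begin{gather*}
|e^z-1-z|\le C|z|^{1+\eta}(1+e^z),\\
|e^z-1-z-z^2/2|+|4(e^{z/2}-1)^2-z^2|\le C|z|^{2+\eta}(1+e^z).
\end{gather*}
Take $z=L_v$ and write $T_c=T-\Es T$. Since $\Es e^{L_v}=1$ and $D(v)=\Es[T_c(e^{L_v}-1)]$, P.1 and \eqref{eq:env} yield
\begin{gather}
\Es L_v^2=4H(v)^2+O(H(v)^{2+\eta}),\qquad \Es L_v=-2H(v)^2+O(H(v)^{2+\eta}),\label{eq:mom}\\
\|D(v)-\Es[T_cL_v]\|\le C\sqrt d\,H(v)^{1+\eta}.\label{eq:D}
\end{gather}
Moreover $\Es L_v\le2\Es(e^{L_v/2}-1)=-H(v)^2$. Thus, uniformly on $K_0$,
$$\ell_n(v)-\ell_n(\vartheta)=\sqrt N\G L_v+\sqrt{n_0}\G'L_v+n\Es L_v\le O_P(1)\sqrt nH(v)-nH(v)^2.$$
This shows that $\sqrt nH(\mle)=O_P(1)$. As $n_0=o(n)$, we also have, uniformly on $\mc{V}_n(M)$,
\begin{equation}\label{eq:lik}
\ell_n(v)-\ell_n(\vartheta)=\sqrt N\G L_v-2NH(v)^2+o_P(1).
\end{equation}

\paragraph{Expansion of the criterion:}
The estimates of this step are uniform in $v\in K_n$. By P.2,
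$$\Es[T_cL_v]=W^{-1}c_v-\lambda_nc_v+\Es[T_cR_v].$$
We have $\|y\|_W\le\lambda_n^{-1/2}\|y\|$, and $\|\Es[T_cg]\|_W^2\le\Es g^2$ for every $g$ by the Cauchy--Schwarz inequality. With \eqref{eq:D} and P.4, this gives
$$\|D(v)-W^{-1}c_v\|_W\le\Big(C\sqrt{d/\lambda_n}\,n^{-\eta/4}+\sqrt{\lambda_n}A_n+o(d^{-1/2})\Big)H(v)=o(d^{-1/2})H(v).$$
The last equality holds because $d$ and $A_n$ are polylogarithmic. By \eqref{eq:mom} and P.4,
$$\|W^{-1}c_v\|_W^2=\mathrm{Var}(L_v-R_v)+\lambda_n\|c_v\|^2=(4+o(1))H(v)^2.$$
Hence $\|D(v)\|_W^2=(4+o(1))H(v)^2$. Since $\|Z\|_W=O_P(\sqrt d)$, we also have
$$Z^\top WD(v)=c_v^\top Z+o_P(1)H(v)=\G L_v+o_P(1)H(v).$$
By \eqref{eq:W}, both relations hold in probability with $\widehat W$ in place of $W$. Therefore
\begin{equation}\label{eq:Q}
Q_n(v)-Q_n(\vartheta)=-2\sqrt N\G L_v+4NH(v)^2+o_P(1)\big(\sqrt NH(v)+NH(v)^2\big).
\end{equation}

\paragraph{Comparison of the maxima:}
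Equations \eqref{eq:lik} and \eqref{eq:Q} give E.3. By P.3, the penalty varies by $o(1)$ on $K_n$, so $\os$ minimizes $Q_n$ on $K_n$ up to $o_P(1)$. Comparing $\os$ with $\vartheta$ in \eqref{eq:Q} and using P.1, we get $\sqrt nH(\os)=O_P(1)$. For large $M$, both $\os$ and $\mle$ thus belong to $\mc{V}_n(M)$ with probability arbitrarily close to one. Then E.2 follows from E.3.

\paragraph{Comparison of the maximizers:}
Fix $M$ and let $S_n$ be the closure of $t_n(\mc{V}_n(M))$. We may argue along a subsequence on which $\vartheta$ converges to a point $a$ and $S_n$ converges in the Hausdorff distance to a compact set $S_\infty$. Scheff\'e's lemma and \eqref{eq:env} give
\begin{equation}\label{eq:UI}
\sup_{v\in\mc{V}_n(M)}\int F^2|f_v-f_a|\,d\mu\longrightarrow0.
\end{equation}
By \eqref{eq:mom}, $\sqrt N\Es L_v\to0$ uniformly on $\mc{V}_n(M)$, so $\Es_ag_t=0$ for $t\in S_\infty$.

Let $Y_n(t)=\G g_t-\frac12\Es g_t^2$. By \eqref{eq:mom}, \eqref{eq:lik} and P.5, $\ell_n(v)-\ell_n(\vartheta)=Y_n(t_n(v))+o_P(1)$ uniformly on $\mc{V}_n(M)$. By Lyapunov's theorem, \eqref{eq:EP} and \eqref{eq:UI}, $Y_n$ converges in law in $C(S)$ to a Gaussian process $Y$, and $\mathrm{Var}(Y(t)-Y(t'))=\Es_a(g_t-g_{t'})^2$ on $S_\infty$.

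A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely a unique maximizer \cite[Lemma 2.6]{KP90}. We apply this to $Y$, viewed as a process on the compact subset $\{g_t:t\in S_\infty\}$ of $L^2(P_a)$. Take a Skorokhod representation in which $Y_n\to Y$ uniformly, and let $\delta_n\to0$. Every limit point of $\delta_n$-maximizers of $Y_n$ on $S_n$ maximizes $Y$ on $S_\infty$. Hence the functions $g_t$ attached to these $\delta_n$-maximizers form a set whose diameter in $L^2(P_a)$ tends to zero in probability.

By E.2, on the event that $\os,\mle\in\mc{V}_n(M)$, the points $t_n(\os)$ and $t_n(\mle)$ are $\delta_n$-maximizers for a suitable $\delta_n\to0$, except on an event of vanishing probability. Finally, by \eqref{eq:UI}, uniformly in $v,v'\in\mc{V}_n(M)$,
$$4NH(v,v')^2\le N\int(L_v-L_{v'})^2(f_v+f_{v'})\,d\mu=2\Es_a\big(g_{t_n(v)}-g_{t_n(v')}\big)^2+o(1).$$
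This proves E.1 and the lemma.\qed

\section{Singularities of finite order}\label{app:local}

We prove Theorem~\ref{thm:local}. We may suppose $F\geq1$, and we choose $C_0$ so that \eqref{eq:env} holds on $V$. Let $K_0\subset V$ be the intersection of $K$ with a closed ball centered at $\vartheta$, small enough that $|L_v|\le F$ on $K_0$. Denote by $T_w$ the vector of the derivatives of $\log f$ of orders $1,\ldots,q$ at $w$, so that $T=T_u$.

\paragraph{Approximation:}
Taylor's formula gives $L_v=e_v^\top T_\vartheta+r_v$, with $e_v=((v-\vartheta)^\alpha/\alpha!)_\alpha$ and
$$r_v=q\sum_{|\alpha|=q}\frac{(v-\vartheta)^\alpha}{\alpha!}\int_0^1(1-z)^{q-1}\big[\partial^\alpha\log f(\cdot,\vartheta+z(v-\vartheta))-\partial^\alpha\log f(\cdot,\vartheta)\big]dz.$$
By B.1 and B.2,
\begin{equation}\label{eq:r}
|r_v|\le C\|v-\vartheta\|^\eta H(v)F,\qquad
|\G r_v|\le CH(v)\sup_{w\in[\vartheta,v]}\|\G(T_w-T_\vartheta)\|,
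\end{equation}
and likewise for $\G'$.

Let $c_v$ be the orthogonal projection of $e_v$ on the range $\mc{R}$ of $\Es[T_\vartheta T_\vartheta^\top]$. Since $T_\vartheta\in\mc{R}$ almost everywhere, $L_v=c_v^\top T_\vartheta+r_v$. Consider the measure $d\nu=e^{-F}dP_\vartheta$. It is equivalent to $P_\vartheta$, so $y\mapsto\|y^\top T_\vartheta\|_{L^2(\nu)}$ is a norm on $\mc{R}$. The inequality
$$2\big|\sqrt{f_v}-\sqrt{f_\vartheta}\big|\ge|L_v|\sqrt{\min(f_v,f_\vartheta)}$$
gives $\|L_v\|_{L^2(\nu)}\le2H(v)$. With \eqref{eq:r}, we conclude that $\|c_v\|\le CH(v)$.

Condition P.1 now follows from \eqref{eq:r} and \eqref{eq:EP}. The remainder $R_v=r_v+c_v^\top(T_\vartheta-T_u)$ satisfies
$$|R_v|\le C\big(\|v-\vartheta\|^\eta+\|u-\vartheta\|^\eta\big)H(v)F.$$
After shrinking $K_0$, this gives P.2 for large $n$, with $A_n=C$. On $K_n$ we have $\|v-\vartheta\|\le Cn^{-1/(4q)}$. Hence \eqref{eq:r} and \eqref{eq:EP} give P.4, as well as P.5 with $g_t=t^\top T_\vartheta$ and $t_n(v)=\sqrt Nc_v$. The second half of P.3 holds for the same reason.

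\paragraph{Consistency:}
Comparing $\os$ with $\vartheta$ in \eqref{eq:OS} gives
$$\|\os-u\|\le\|\vartheta-u\|+\frac{Q_n(\vartheta)+o(1)}{\log n}=o_P(1).$$
This completes P.3. Lemma~\ref{lem:general} gives E.1--E.3, and the rate follows from E.1 and B.2.

\paragraph{Asymptotic normality:}
Suppose that $\vartheta$ is interior and $\mc{I}(\vartheta)$ is invertible, and let $\dot\ell=\nabla\log f(\cdot,\vartheta)$. By B.1, $|L_v-(v-\vartheta)^\top\dot\ell|\le C\|v-\vartheta\|^{1+\eta}F$. Then \eqref{eq:mom} shows that $\Es\dot\ell=0$ and that $4H(v)^2\sim(v-\vartheta)^\top\mc{I}(\vartheta)(v-\vartheta)$ as $v\to\vartheta$. In particular, $h_n=\sqrt N(\os-\vartheta)$ is tight. By \eqref{eq:lik} and \eqref{eq:EP}, uniformly for bounded $h$,
$$\ell_n(\vartheta+h/\sqrt N)-\ell_n(\vartheta)=h^\top\G\dot\ell-\tfrac12h^\top\mc{I}(\vartheta)h+o_P(1).$$
By E.2, $h_n$ maximizes this quadratic function up to $o_P(1)$. Thus $h_n=\mc{I}(\vartheta)^{-1}\G\dot\ell+o_P(1)$, and the central limit theorem concludes the proof.\qed

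\section{Real-analytic models}\label{app:global}

We prove Theorem~\ref{thm:global}, leaving aside the trivial case where all the $P_v$ coincide. Two classical results are needed.
\begin{itemize}
\item The ring of germs of real-analytic functions along a compact semianalytic subset of a Euclidean space, such as a box, is Noetherian \cite{Fr67}.
\item Let $G\not\equiv0$ be real-analytic near a point. There is a proper real-analytic map $\pi$, from a manifold of the same dimension onto a neighborhood of that point, with the following property. In suitable coordinates centered at any point of the manifold, $G\circ\pi$ is a monomial times a non-vanishing analytic function \cite{Hi64,At70}.
\end{itemize}
For a function $\phi$ on $K$, write $\Delta\phi(v,v')=\phi(v)-\phi(v')$.

\begin{lemma}\label{lem:factor}
Under B.3, there are an integer $q_0\ge1$, a linear space $\mc{E}\subset C^\infty(K)$, finitely many smooth maps $\pi_i:[0,1]^{2p}\to K^2$ whose images cover $K^2$, and multi-indices $\beta_i$ with $|\beta_i|\le q_0$, such that:
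\begin{enumerate}
\item[(i)] $y^{\beta_i}\le CH(\pi_i(y))$;
\item[(ii)] for $\phi\in\mc{E}$, $\Delta\phi(\pi_i(y))=y^{\beta_i}\psi_i(\phi,y)$, where $\psi_i$ is linear in $\phi$ and smooth in $y$, with $|\psi_i|\le C\|\phi\|_{q_0}$ and $\|\nabla_y\psi_i\|\le C\|\phi\|_{q_0+1}$;
\item[(iii)] $\mc{E}$ contains $\log f(x,\cdot)$ for almost every $x$, and it almost surely contains the functions $v\mapsto\G L_v$ and $v\mapsto\G'L_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\ge1$, let
$$\mc{X}_l=\Big\{x:\ \sup_K|\partial^\alpha\log f(x,\cdot)|\le l^{|\alpha|+1}\alpha!\ \text{ for all }|\alpha|\ge0\Big\}.$$
By analyticity, these sets increase to the whole sample space. On $\mc{X}_l$ we have $f\ge e^{-l}$, so $\mu(\mc{X}_l)\le e^l$. For a measurable set $A$ contained in some $\mc{X}_l$, put $\phi_A=\int_A\log f(x,\cdot)\,d\mu(x)$. The bounds on the derivatives show that $\phi_A$ extends analytically to a neighborhood of $K$. The Cauchy--Schwarz inequality gives $|\Delta\phi_A|\le2e^lH$ on $K^2$.

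The ideal generated by all the $\Delta\phi_A$ in the ring of germs along $K^2$ is generated by finitely many of them. Let $G$ be the sum of their squares. On $K^2$,
\begin{equation}\label{eq:G}
G\le CH^2\qquad\text{and}\qquad|\Delta\phi_A|\le C_A\sqrt G\quad\text{for every }A.
\end{equation}
Since the model is not trivial, $G\not\equiv0$.

Near each point of $K^2$, apply the resolution theorem to the product of $G$ and of the affine functions whose non-negativity defines $K^2$. Each factor of this product then also becomes, locally, a monomial times a non-vanishing function. By properness, finitely many coordinate cubes, rescaled to $[-1,1]^{2p}$, have images covering $K^2$. Split them into orthants, and keep the closed orthants in whose interior all the affine functions are positive. Their images are compact subsets of $K^2$. They cover the dense subset where the product does not vanish, hence all of $K^2$. After changes of signs, this gives the maps $\pi_i$. As $G$ is a sum of squares, $G\circ\pi_i$ is a positive function times an even monomial $y^{2\beta_i}$. Set $q_0=\max(1,\max_i|\beta_i|)$. Then (i) follows from \eqref{eq:G}.

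Let $\mc{E}$ be the space of all $\phi\in C^\infty(K)$ such that
\begin{equation}\label{eq:van}
\partial_{y_j}^k(\Delta\phi\circ\pi_i)=0\ \text{ on the face }\{y_j=0\},\qquad\text{for all } i,\ j\text{ and }0\le k<\beta_{i,j}.
\end{equation}
For such $\phi$, Taylor's formula in each variable in turn gives (ii), with
$$\psi_i(\phi,y)=\int\partial^{\beta_i}(\Delta\phi\circ\pi_i)(z_1y_1,\ldots,z_{2p}y_{2p})\,\omega_i(dz),$$
where $\omega_i$ is a finite measure on $[0,1]^{2p}$ depending only on $\beta_i$.

By continuity, \eqref{eq:van} need only be checked at rational points. It thus amounts to countably many equations $\Gamma\phi=0$, each $\Gamma$ being a finite combination of derivatives at points of $K$. By \eqref{eq:G}, $|\Delta\phi_A\circ\pi_i|\le C_A'y^{\beta_i}$, so $\phi_A\in\mc{E}$. Hence $\int_A\Gamma\log f(x,\cdot)\,d\mu(x)=0$ for all $A$, and $\Gamma\log f(x,\cdot)=0$ almost everywhere. Finally, $\mc{E}$ contains the constants, and $\Gamma$ commutes with $\Es$ by B.3. This proves (iii).
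\end{proof}

We now take $K_0=K$, $s=\max(q,q_0+p)$ and $F(x)=1+\|\log f(x,\cdot)\|_{s+1}$. Then \eqref{eq:env} holds, and P.3 is trivial since $\kappa_n=0$. Applying \eqref{eq:EP} to the derivatives of $\log f$ gives
\begin{equation}\label{eq:Gs}
\|\G L_\cdot\|_s+\|\G'L_\cdot\|_s=O_P(1).
\end{equation}
By Lemma~\ref{lem:factor},
\begin{equation}\label{eq:rel}
|\phi(v)-\phi(\vartheta)|\le CH(v)\|\phi\|_{q_0},\qquad\phi\in\mc{E},\quad v,\vartheta\in K.
\end{equation}
Together with \eqref{eq:Gs}, this gives P.1. For P.5, write $(v,\vartheta)=\pi_i(y)$ and take
$$t_n(v)=(i,\sqrt Ny^{\beta_i},y),\qquad g_{(i,z,y)}(x)=z\,\psi_i(\log f(x,\cdot),y).$$
The second coordinate of $t_n$ is bounded on $\mc{V}_n(M)$ by Lemma~\ref{lem:factor}(i), and $\rho_v=0$. It remains to check P.2 and P.4.

\paragraph{Approximation on the grid:}
For $b\ge s$ and $\phi\in C^\infty(K)$, we claim that
\begin{equation}\label{eq:samp}
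\|\phi\|_{q_0}\le Cb^{q_0}\|\tau\phi\|+Cb^{-p}\|\phi\|_s.
\end{equation}
Let $w\in K$, and let $P$ be the Taylor polynomial of degree $s-1$ of $\phi-\phi(u)$ at $w$. Choose a block of the grid, with $s$ consecutive nodes in each direction, whose convex hull contains $w$. At its nodes, $|P|\le\|\tau\phi\|+Cb^{-s}\|\phi\|_s$. These values determine $P$. After rescaling the block to a fixed size, the equivalence of norms shows that $|\partial^\alpha P(w)|$ is at most $Cb^{|\alpha|}$ times their maximum. Since $s\ge q_0+p$, \eqref{eq:samp} follows.

By \eqref{eq:rel} and \eqref{eq:samp}, the linear form $(\tau\phi,\phi)\mapsto\phi(v)-\phi(\vartheta)$, defined on a subspace of $\R^d\times\mc{E}$, is dominated by the seminorm $(y,\phi)\mapsto CH(v)(b^{q_0}\|y\|+b^{-p}\|\phi\|_s)$. Extend it to $\R^d\times\mc{E}$ by the Hahn--Banach theorem. Its restriction to the first factor is a vector $c_v$ with
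$$\|c_v\|\le Cb^{q_0}H(v),\qquad|\phi(v)-\phi(\vartheta)-c_v^\top\tau\phi|\le Cb^{-p}H(v)\|\phi\|_s\quad\text{for }\phi\in\mc{E}.$$
Taking $\phi=\log f(x,\cdot)$, and then $\phi=\G L_\cdot$, we obtain
$$|R_v|\le Cb^{-p}H(v)F,\qquad|\G R_v|\le O_P(b^{-p})H(v).$$
Choose $b_0\ge s$ with $Cb_0^{-p}\le1/C_0$. For $b\ge b_0$, P.2 holds with $A_n=Cb^{q_0}$, and Lemma~\ref{lem:general} gives (a). If $b\to\infty$, P.4 also holds because $d\le Cb^p$, and Lemma~\ref{lem:general} gives (c).

\paragraph{Approximation by the derivatives:}
Assume the conditions of (b). For $v\in K_n$, let $\varepsilon_n(v)$ be the smallest $\varepsilon\ge0$ for which some $c\in\R^d$ with $\|c\|\le H(v)\log n$ satisfies
$$|\phi(v)-\phi(\vartheta)-c^\top\tau\phi|\le\varepsilon H(v)\|\phi\|_s\quad\text{for all }\phi\in\mc{E}.$$
It is enough to show that $\sup_{K_n}\varepsilon_n\to0$. Indeed, we may then use these vectors on $K_n$ and those of the previous paragraph elsewhere. As $d$ is fixed, P.2 and P.4 follow with the help of \eqref{eq:Gs}.

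Let $v_n\in K_n$. Every subsequence has a further subsequence along which $\vartheta\to a$ and $(v_n,\vartheta)=\pi_i(y_n)$, with $i$ fixed and $y_n\to y$. Then $u\to a$. The map $v\mapsto P_v$ is injective and continuous in the Hellinger distance, so $v_n\to a$ and $\pi_i(y)=(a,a)$.

Let $\beta'$ agree with $\beta_i$ in the coordinates where $y$ vanishes and be zero in the others. By Leibniz's rule,
$$\partial^{\beta'}(\Delta\phi\circ\pi_i)(y)=\beta'!\,y^{\beta_i-\beta'}\psi_i(\phi,y),\qquad y^{\beta_i-\beta'}\ne0.$$
The left-hand side is a linear combination of the derivatives of $\phi$ at $a$ of orders $1,\ldots,q_0$. So $\psi_i(\phi,y)=\sum_{1\le|\alpha|\le q_0}\xi_\alpha\partial^\alpha\phi(a)$, with coefficients independent of $\phi$ and $n$. By Lemma~\ref{lem:factor}(ii),
$$\Big|\psi_i(\phi,y_n)-\sum_\alpha\xi_\alpha\partial^\alpha\phi(u)\Big|\le C\big(\|y_n-y\|+\|\xi\|\,\|u-a\|\big)\|\phi\|_{q_0+1}.$$
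Multiply by $y_n^{\beta_i}\le CH(v_n)$. Since $q\ge q_0$, the vector $y_n^{\beta_i}\xi$, completed by zeros, is an admissible $c$ for large $n$. Hence $\varepsilon_n(v_n)\to0$, which proves (b).\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Fisher scoring:}
In case (i), $\vartheta_i=\Pi_K[\vartheta_{i-1}(1+2\gamma_iX_i-2\gamma_i\vartheta_{i-1}^2)]$. Almost surely no iterate vanishes, and the series $\sum\gamma_iX_i$ and $\sum\gamma_i^2X_i^2$ converge. For a large random $i_0$, the products $U_i=\prod_{j=i_0}^i(1+2\gamma_jX_j)$ are therefore positive and converge to some $U>0$. The sequence $y_i=|\vartheta_i|/U_i$ satisfies
$$y_i\le y_{i-1}(1-a_i\gamma_iy_{i-1}^2),\qquad a_i=\frac{2U_{i-1}^2}{1+2\gamma_iX_i}\longrightarrow2U^2,$$
with equality when the projection is inactive. Since $\sum\gamma_i=\infty$, we have $y_i\to0$, and the projection is eventually inactive. Then $y_i^{-2}-y_{i-1}^{-2}\sim4U^2\gamma_i$, so $\vartheta_n^{-2}\sim4n^{1-r}/(1-r)$.

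A scoring step maps $v$ to $v/2+\overline X_n/(2v)$, where $\overline X_n$ is the sample mean. It divides $|v|$ by at most $4$ as long as $v^2\ge2|\overline X_n|$. Put $j_n=\frac{2r-1}6\log n$. Because $4\log4<6$, we have $n^{1/4}4^{-j_n}|\vartheta_n|\to\infty$, whereas $\overline X_n=O_P(n^{-1/2})$. By induction on the steps, $|v_n|\ge4^{-j_n}|\vartheta_n|$ with probability tending to one. As $H(v,0)$ is of exact order $v^2$, (i) follows.

\paragraph{Order of the derivatives:}
In case (ii), the SGD stays at $0$ and $T\equiv0$, so $Q_n\equiv0$. On the other hand, $\ell_n(n^{-1/(2k)})-\ell_n(0)$ has law $\mc{N}(-1/2,1)$.

\paragraph{Size of the grid:}
In case (iii), B.3 holds, hence so do \eqref{eq:W}, P.1 and \eqref{eq:D}. Take $v^j=(n^{-1/2},z_j)$ with distinct $z_1,\ldots,z_{d+1}\in(0,1]$. Then $\sqrt nH(v^j)=O(1)$. With $h_j(x)=e^{z_jx-z_j^2/2}-1$,
$$\ell_n(v^j)-\ell_n(\vartheta)=\G h_j-\tfrac12\Es h_j^2+o_P(1).$$
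The $h_j$ are centered and linearly independent. The vector $(\G h_j)_j$ is thus independent of $u$ and has a non-degenerate Gaussian limit in $\R^{d+1}$.

By \eqref{eq:D}, $\|D(v^j)\|_W\le CH(v^j)$. Then \eqref{eq:W} gives
$$Q_n(v^j)-Q_n(\vartheta)=-2\sqrt ND(v^j)^\top WZ+N\|D(v^j)\|_W^2+o_P(1).$$
Since $Z\in\R^d$, this vector lies within $o_P(1)$ of an affine hyperplane of $\R^{d+1}$ which depends only on $u$ and $n$. This is incompatible with E.3.\qed

\end{document}
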